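# Diamonds and the Complexity of Least Squares Problems on Partially Ordered Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the minimization of $\|A-CXB\|_F$ when all four matrices lie blockwise in the incidence algebra of an $n$-element poset, $C$ has full column rank and $B$ has full row rank. Amice and Parrilo described how the optimality conditions become sparser under elimination when the poset is a multitree. We extend their theorem to every finite poset, and show that its original conclusion holds for all data only on multitrees. Let $e$ count the incomparable pairs that have both a common ancestor and a common descendant. We reduce the problem to a linear system in $2e$ block unknowns. For blocks of bounded size, this solves it in $O(n^3+ne^2)$ exact arithmetic operations. In the other direction, we reduce any consistent linear system with $m$ nonzero coefficients, to any prescribed accuracy, to an instance with $n=m^{1/2+o(1)}$. An algorithm with exponent below four on all posets would therefore give a subquadratic solver for general sparse systems.**

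## I. Introduction

When information in a networked system flows along a partially ordered set (poset) $\mathcal P$, optimal decentralized control with linear dynamics and quadratic cost is a convex problem [2], [3], [4]. Its finite-dimensional model is

$$\min_{X\in\mathcal I(\mathcal P)}\|A-CXB\|_F^2, \tag{P1}$$

where $\mathcal I(\mathcal P)$ is the incidence algebra. Explicit controllers have been obtained for state feedback on any poset [4] and for output feedback on chains [5], [6]. Structural results are available for multitrees, the posets without diamonds [7].

Amice and Parrilo [1] studied (P1) as a question in sparse linear algebra. It has one block unknown for each interval of $\mathcal P$. Their main result [1, Theorem 3] concerns multitrees: if each interval is eliminated before its subintervals, then two remaining unknowns interact only when some remaining interval contains both. They left open the treatment of diamonds and the consequences for the cost of solving (P1).

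For a poset with $n$ elements and blocks of bounded size, the general-purpose worst-case bounds are $O(n^6)$ operations for dense elimination and $O(n^5)$ for conjugate gradients [8] with classical matrix multiplication. The theorem of [1] does not by itself lower these exponents. On a chain, it allows an interval with $\ell$ elements to have $\Theta(\ell^2)$ neighbors when it is eliminated, which adds up to $\Theta(n^6)$ operations.

This paper addresses both questions in terms of *diamond pairs*, the incomparable pairs with a common ancestor and a common descendant. Let $e$ be their number. Under the rank assumptions of [1], our contributions are:

- An extension of [1, Theorem 3] to all finite posets (Theorem 1).
- A converse. Multitrees are the only posets on which the conclusion of [1, Theorem 3] holds for all data. They are also the only ones on which the solution is a sum of a bounded number of terms $PAQ$, whatever the block sizes (Theorem 2).
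- A reduction of (P1) to a system with two block unknowns per diamond pair (Theorem 3). For blocks of bounded size, it gives an algorithm using $O(n^3+ne^2)$ exact arithmetic operations (Theorem 4). The cost is cubic whenever $e=O(n)$.
- A reduction from approximately solving a consistent linear system with $m$ nonzeros to (P1) on a four-level poset with only $m^{1/2+o(1)}$ elements (Theorem 5).

Several ingredients come from earlier work. On a chain, our change of variables is the classical passage to innovations [9]. Related orthogonal decompositions underlie lattice conditional independence models [10]. Theorem 3 is in the spirit of the capacitance matrix method [11]. For Kronecker systems on incomplete grids, Evans and Nair [12] introduce an unknown for each missing entry. In (P1) at least $\binom n2$ blocks are missing, whereas we need unknowns only at the diamond pairs. The idea of showing that a structured class of linear systems is as hard as the general one follows Kyng and Zhang [13].

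Section II collects background, Section III states the problem, and Section IV contains the results and proofs.

### A. Notation

Sets are calligraphic and linear operators on matrices are boldface. For a block matrix $Y$, we write $Y_{ij}$ for a block and $Y_{\mathcal U,\mathcal V}$ for a block submatrix. The unmarked norm is the Frobenius norm. Operation counts refer to exact real arithmetic.

## II. Mathematical Preliminaries

### A. Posets

Let $\mathcal P$ be a poset with $n$ elements and order $\sqsubseteq$. If $j\sqsubseteq i$, then $j$ is an *ancestor* of $i$ and $i$ is a *descendant* of $j$; equality is allowed. As in [1], ${\downarrow}i$ is the set of descendants of $i$ and ${\uparrow}i$ is its set of ancestors.

For $j\sqsubseteq i$, the *interval* $[j,i]$ is ${\downarrow}j\cap{\uparrow}i$. The $N$ intervals, ordered by inclusion, form the poset $\mathrm{Int}(\mathcal P)$. Thus the descendants of an interval are the intervals containing it.

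A set $\mathcal S\subseteq\mathrm{Int}(\mathcal P)$ is *closed* if it contains every subinterval of each of its members. For a linear extension $\sigma:\mathrm{Int}(\mathcal P)\to\{1,\dots,N\}$, the sets

$$\mathcal S_r=\{\alpha:\sigma(\alpha)\le N-r\}$$

are closed. They index the unknowns left after $r$ steps of the elimination in [1].

A block matrix $Y$ belongs to $\mathcal I(\mathcal P)$ if $Y_{ij}=0$ unless $j\sqsubseteq i$. We index the block $Y_{ij}$ by the interval $[j,i]$. Conformable products of members of $\mathcal I(\mathcal P)$ are again members. A member whose diagonal blocks are identities has an inverse of the same kind.

**Definition 1.** *Two elements form a* diamond pair*, written $u\diamond v$, if they are incomparable and have both a common ancestor and a common descendant. The* diamond graph *$\Gamma$ has vertex set $\mathcal P$ and the diamond pairs as edges. Its connected components are the* diamond classes*. We write $e$ for the number of edges of $\Gamma$, and $e_{\mathcal D}$ for the number in a class $\mathcal D$.*

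A poset is a *multitree* [7] exactly when $e=0$.

**Definition 2.** *Distinct intervals $[j,i]$ and $[l,k]$ are* parallel *if ($j=l$ or $j\diamond l$) and ($i=k$ or $i\diamond k$).*

**Example 1.** Let $1\sqsubset2\sqsubset4$ and $1\sqsubset3\sqsubset4$, with $2$ and $3$ incomparable. The only diamond pair is $\{2,3\}$. Among the nine intervals there are three parallel pairs: $\{[1,2],[1,3]\}$, $\{[2,4],[3,4]\}$ and $\{[2,2],[3,3]\}$.

**Example 2.** Order $\{1,\dots,n\}$ by $j\sqsubset i$ if $i\ge j+k$, as in a model where information arrives after a delay $k\ge1$. Then $e\le(k-1)n$.

**Example 3.** Replace each element of a multitree by a poset with at most $k$ elements, and compare elements of different parts as in the multitree. Every diamond pair lies within one part, so again $e\le(k-1)n$. Here the number of incomparable pairs can be of order $n^2$.

### B. Linear Systems and Graphs

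Let $\boldsymbol L$ be a symmetric positive definite block operator. Its graph $\mathcal G(\boldsymbol L)$ joins two distinct block indices when the corresponding block is nonzero. Eliminating the unknowns outside a set $\mathcal S$ produces the Schur complement $\boldsymbol L^{\mathcal S}$, which is characterized by

$$\langle y_{\mathcal S},\boldsymbol L^{\mathcal S}y_{\mathcal S}\rangle=\min_{y_{\mathcal S^c}}\langle y,\boldsymbol Ly\rangle. \tag{1}$$

We use two standard facts.

**Fact 1** ([14])**.** *Two indices are adjacent in $\mathcal G(\boldsymbol L^{\mathcal S})$ only if they are joined in $\mathcal G(\boldsymbol L)$ by a path whose intermediate vertices lie outside $\mathcal S$.*

**Fact 2** ([8])**.** *Conjugate gradients solves a positive definite system in $k$ scalar unknowns with $O(k)$ applications of the operator and $O(k^2)$ further operations. Through the normal equations, the same holds for any nonsingular system if its transpose may also be applied.*

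## III. Problem Formulation

**Problem 1** ([1])**.** *Given $A,B,C\in\mathcal I(\mathcal P)$, where $C$ has full column rank and $B$ has full row rank, solve* (P1).

The blocks may be rectangular. The minimizer is unique and is determined by

$$\boldsymbol E(X)_{ij}:=(C^TCXBB^T)_{ij}=(C^TAB^T)_{ij}\qquad(j\sqsubseteq i). \tag{P2}$$

The operator $\boldsymbol E$ is positive definite on $\mathcal I(\mathcal P)$, since $\langle X,\boldsymbol E(X)\rangle=\|CXB\|^2$. We ask how sparse $\boldsymbol E^{\mathcal S}$ is for closed $\mathcal S$, and how many operations are needed to solve (P2).

## IV. Main Results

Section IV-A introduces a change of variables after which only parallel intervals interact. Section IV-B uses it to describe elimination, and Section IV-C uses it to solve (P1). Section IV-D gives the hardness result.

### A. Orthogonalization Along the Poset

Let $C_i$ be the $i$-th block column of $C$. Define $\tilde C_i$ by subtracting from $C_i$ its orthogonal projection onto the span of the columns of all $C_s$ with $s\sqsupset i$. Likewise, define $\tilde B_j$ by subtracting from the block row $B_j$ its projection onto the span of the rows of all $B_t$ with $t\sqsubset j$. Then

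$$\tilde C=CL,\qquad \tilde B=RB,$$

where $L,R\in\mathcal I(\mathcal P)$ have identity diagonal blocks. Put

$$G=\tilde C^T\tilde C,\qquad H=\tilde B\tilde B^T,\qquad F=\tilde C^TA\tilde B^T.$$

Both $G$ and $H$ are positive definite. The substitution $X=LYR$ is a bijection of $\mathcal I(\mathcal P)$, and $CXB=\tilde CY\tilde B$. Hence (P2) is equivalent to

$$\tilde{\boldsymbol E}(Y)_{ij}:=(GYH)_{ij}=F_{ij}\qquad(j\sqsubseteq i). \tag{2}$$

**Lemma 1.**

1) *If $i\ne k$ and $G_{ik}\ne0$, then $i$ and $k$ are incomparable and have a common descendant.*
2) *If $l\ne j$ and $H_{lj}\ne0$, then $l$ and $j$ are incomparable and have a common ancestor.*
3) *Every edge of $\mathcal G(\tilde{\boldsymbol E})$ joins parallel intervals.*

In Example 1, $\mathcal G(\boldsymbol E)$ can be the complete graph on nine vertices, while $\mathcal G(\tilde{\boldsymbol E})$ has at most three edges.

*Proof:* If $i\sqsubset k$, the columns of $\tilde C_k$ lie in the span of the columns of the $C_s$ with $s\sqsupset i$. This span is orthogonal to $\tilde C_i$, so $G_{ik}=0$. Moreover, $\tilde C\in\mathcal I(\mathcal P)$, so $G_{ik}=\sum_s\tilde C_{si}^T\tilde C_{sk}$ is a sum over common descendants of $i$ and $k$. This proves 1), and 2) is symmetric.

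The block of $\tilde{\boldsymbol E}$ coupling $[l,k]$ to $[j,i]$ is $Y_{kl}\mapsto G_{ik}Y_{kl}H_{lj}$. If it is nonzero, then $i,k$ have a common descendant $s$, and $j,l$ have a common ancestor $t$. All four elements then lie in $[t,s]$. By 1) and 2), each of the pairs $i,k$ and $j,l$ is either equal or a diamond pair. $\square$

### B. Elimination in Arbitrary Posets

**Theorem 1.** *Let $\mathcal P$ be any finite poset and let $\mathcal S\subseteq\mathrm{Int}(\mathcal P)$ be closed. Two intervals are adjacent in $\mathcal G(\boldsymbol E^{\mathcal S})$ only if they have respective descendants $\alpha',\beta'\in\mathcal S$ for which one of the following holds:*

1) *$\alpha'=\beta'$;*
2) *there is a sequence of intervals from $\alpha'$ to $\beta'$ in which consecutive terms are parallel and all intermediate terms lie outside $\mathcal S$.*

A multitree has no parallel intervals, so taking $\mathcal S=\mathcal S_r$ recovers [1, Theorem 3]. In Example 1, once only the four singleton intervals remain, the sole possible edge joins $[2,2]$ to $[3,3]$.

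*Proof:* Let $\boldsymbol T(X)=L^{-1}XR^{-1}$, so that $Y=\boldsymbol T(X)$. Then

$$Y_{ij}=\sum_{j\sqsubseteq l\sqsubseteq k\sqsubseteq i}(L^{-1})_{ik}X_{kl}(R^{-1})_{lj}.$$

Thus $\boldsymbol T_{\alpha'\alpha}=0$ unless $\alpha\subseteq\alpha'$, and the diagonal blocks of $\boldsymbol T$ are identities.

Since $\mathcal S$ is closed, $Y_{\mathcal S}=\boldsymbol T_{\mathcal S,\mathcal S}X_{\mathcal S}$. For fixed $X_{\mathcal S}$, the map $X_{\mathcal S^c}\mapsto Y_{\mathcal S^c}$ is an affine bijection. Applying (1) to the identity $\langle X,\boldsymbol EX\rangle=\langle Y,\tilde{\boldsymbol E}Y\rangle$ gives

$$\boldsymbol E^{\mathcal S}=\boldsymbol T_{\mathcal S,\mathcal S}^{T}\,\tilde{\boldsymbol E}^{\mathcal S}\,\boldsymbol T_{\mathcal S,\mathcal S}.$$

So if $\boldsymbol E^{\mathcal S}_{\alpha\beta}\neq0$, then $\tilde{\boldsymbol E}^{\mathcal S}_{\alpha'\beta'}\ne0$ for some $\alpha'\supseteq\alpha$ and $\beta'\supseteq\beta$ in $\mathcal S$. When $\alpha'\ne\beta'$, Fact 1 and Lemma 1 supply the required sequence. $\square$

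The second alternative cannot be dropped on any poset that has a diamond. The same construction shows that a single diamond rules out a solution formula of bounded length.

**Theorem 2.** *For a finite poset $\mathcal P$, the following are equivalent.*

1) *$\mathcal P$ is a multitree.*
2) *For some linear extension of $\mathrm{Int}(\mathcal P)$, all instances of Problem 1 and all $r$, adjacent intervals of $\mathcal G(\boldsymbol E^{\mathcal S_r})$ have a common descendant in $\mathcal S_r$.*
3) *There is a number $k$ such that, for all block sizes and all admissible $B,C$, the solution map $A\mapsto X$ is a sum of $k$ maps of the form $A\mapsto PAQ$.*

*On a multitree one may take $k=n$, and the solution is $X=LYR$ with*

$$Y_{ij}=G_{ii}^{-1}\tilde C_i^TA\tilde B_j^TH_{jj}^{-1}\qquad(j\sqsubseteq i). \tag{3}$$

*Proof:* Let $\mathcal P$ be a multitree. Theorem 1 gives 2). By Lemma 1, $\tilde{\boldsymbol E}$ is block diagonal, which gives (3). Each block row of $Y$ is a single term $PAQ$, so 3) holds with $k=n$.

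Now suppose $u\diamond v$, with common ancestor $t$ and common descendant $s$. Let all blocks of $X$ be $d\times d$. Let $\Delta=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ have distinct diagonal entries in $(0,1)$.

Give $C$ a private group of $d$ rows at each element of $\mathcal P$, and an extra group of $d$ rows at $s$. For $w\notin\{u,v\}$, let $C_w$ be the identity in its private rows. For $w\in\{u,v\}$, let $C_w$ be $(I-\Delta)^{1/2}$ in its private rows and $\Delta^{1/2}$ in the extra rows. All other entries are zero. Construct $B$ in the transposed fashion, with extra columns at $t$.

Both $C^TC$ and $BB^T$ then equal the identity, except for blocks $\Delta$ in positions $(u,v)$ and $(v,u)$. Since $u$ and $v$ are incomparable, $X_{uv}=X_{vu}=0$. Therefore $[u,u]$ and $[v,v]$ are adjacent in $\mathcal G(\boldsymbol E)$ and form a connected component of it. Their edge survives the elimination of any other intervals.

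Fix any linear extension, and stop just after the last common descendant of $[u,u]$ and $[v,v]$ is eliminated. Both intervals remain, so 2) fails.

Next, let $A$ equal a matrix $K$ in the extra rows and columns, and zero elsewhere. Two of the equations (P2) read

$$X_{uu}+\Delta X_{vv}\Delta=\Delta^{1/2}K\Delta^{1/2}=X_{vv}+\Delta X_{uu}\Delta.$$

Hence

$$(X_{uu})_{ab}=\frac{\sqrt{\lambda_a\lambda_b}}{1+\lambda_a\lambda_b}\,K_{ab}.$$

The $d\times d$ matrix of multipliers is a diagonally scaled Cauchy matrix, so it has rank $d$. If $X_{uu}=\sum_{h=1}^kP_hKQ_h$ for all $K$, its $(a,b)$ entry equals $\sum_h(P_h)_{aa}(Q_h)_{bb}$, so its rank is at most $k$. Thus $k\ge d$ for every $d$, and 3) fails. $\square$

### C. Reduction to the Diamond Pairs

With diamonds present, $\mathcal G(\tilde{\boldsymbol E})$ can have large components. We show that (2) nevertheless separates into independent solves along the columns and rows of $Y$, once the blocks of $YH$ at the diamond pairs are known.

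For ordered pairs $k\diamond j$ and $i\diamond l$, define the block columns

$$U^{kj}=G_{{\downarrow}j,{\downarrow}j}^{-1}\,G_{{\downarrow}j,k},\qquad V^{il}=H_{{\uparrow}i,{\uparrow}i}^{-1}\,H_{{\uparrow}i,l}.$$

Their blocks are $U^{kj}_i$ for $i\sqsupseteq j$, and $V^{il}_j$ for $j\sqsubseteq i$. For each $j$, also define $\bar F_{{\downarrow}j,j}=G_{{\downarrow}j,{\downarrow}j}^{-1}F_{{\downarrow}j,j}$.

**Theorem 3.** *For every instance of Problem 1, the system*

$$W_{il}+\sum_{j\sqsubseteq i}\ \sum_{k\diamond j}U^{kj}_i\,W_{kj}\,V^{il}_j=\sum_{j\sqsubseteq i}\bar F_{ij}V^{il}_j\qquad(i\diamond l) \tag{4}$$

*in the $2e$ block unknowns $W_{il}$ has a unique solution. It splits into one independent system for each diamond class. The solution of* (P1) *is $X=LYR$, where*

$$Z_{ij}=\bar F_{ij}-\sum_{k\diamond j}U^{kj}_iW_{kj}\qquad(j\sqsubseteq i), \tag{5}$$

$$Y_{i,{\uparrow}i}=Z_{i,{\uparrow}i}\,H_{{\uparrow}i,{\uparrow}i}^{-1}. \tag{6}$$

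On a multitree, (4) is empty and the formulas reduce to (3). In Example 2 with fixed $k$, the theorem replaces $\Theta(n^2)$ unknowns by $O(n)$.

*Proof:* Let $Y\in\mathcal I(\mathcal P)$ be arbitrary and put $Z=YH$. We first claim that, for $j\sqsubseteq i$,

$$(GYH)_{ij}=\sum_{k\sqsupseteq j}G_{ik}Z_{kj}+\sum_{k\diamond j}G_{ik}Z_{kj}. \tag{7}$$

Suppose $G_{ik}Z_{kj}\ne0$. Then $i$ and $k$ have a common descendant, which is also a descendant of $j$. Furthermore, $H_{lj}\ne0$ for some $l\sqsubseteq k$. So $l$ and $j$ have a common ancestor, which is also an ancestor of $k$. Finally, $k\sqsubset j$ is impossible, because it would imply $k\sqsubset i$ and hence $G_{ik}=0$. Thus $k\sqsupseteq j$ or $k\diamond j$, which proves (7).

Fix $j$ and multiply the equations (7) for $i\in{\downarrow}j$ by $G_{{\downarrow}j,{\downarrow}j}^{-1}$. This shows that $Y$ solves (2) if and only if (5) holds with $W_{kj}=Z_{kj}$.

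The $i$-th block row of $Y$ is supported on ${\uparrow}i$. Therefore (6) holds for every $Y$, and so does

$$Z_{il}=Y_{i,{\uparrow}i}H_{{\uparrow}i,l}=\sum_{j\sqsubseteq i}Z_{ij}V^{il}_j\qquad(i\diamond l). \tag{8}$$

If $Y$ solves (2), substituting (5) into (8) shows that the blocks of $YH$ at the diamond pairs solve (4).

Conversely, let $W$ solve (4). Define $Z_{ij}$ for $j\sqsubseteq i$ by (5), and define $Y$ by (6). Then $(YH)_{ij}=Z_{ij}$ for $j\sqsubseteq i$. By (8) and (4), $(YH)_{il}=W_{il}$ for $i\diamond l$. Hence $Y$ solves (2). That solution is unique and determines $W$, so $W$ is unique.

It remains to prove the splitting. Any two elements of ${\downarrow}j$ have the common ancestor $j$. By Lemma 1, the graph of $G_{{\downarrow}j,{\downarrow}j}$ is therefore a subgraph of $\Gamma$. If $k\diamond j$, then $k$ shares an ancestor with every $i\in{\downarrow}j$, so $G_{ik}\ne0$ implies $i\diamond k$. It follows that $U^{kj}$ is supported on the class of $k$. Symmetrically, the graph of $H_{{\uparrow}i,{\uparrow}i}$ is a subgraph of $\Gamma$, and $V^{il}$ is supported on the class of $l$. Every nonzero term of the double sum in (4) thus has $i,j,k,l$ in one class. $\square$

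**Theorem 4.** *If all blocks of $A$, $B$ and $C$ have size bounded by a constant, then Problem 1 can be solved in*

$$O\Big(n^3+\sum_{\mathcal D}|\mathcal D|\,e_{\mathcal D}^2\Big)\subseteq O(n^3+ne^2)$$

*exact arithmetic operations, where the sum runs over the diamond classes.*

The bound is $O(n^3)$ on multitrees and on Examples 2 and 3 with fixed $k$. It is $O(n^3)$ whenever $\Gamma$ has bounded average degree, and also whenever every class has at most $\sqrt n$ elements. It is never worse than $O(n^5)$.

*Proof:* The graph $\Gamma$ can be found in $O(n^3)$ steps. By a *sparse solve* we mean the solution of a positive definite system whose block graph is a subgraph of $\Gamma$, with a bounded number of right-hand sides.

Such a system splits over the classes. A class with $e_{\mathcal D}\ge1$ has $|\mathcal D|\le2e_{\mathcal D}$, so by Fact 2 its part costs $O(|\mathcal D|e_{\mathcal D})$. A sparse solve therefore costs $O(n+\kappa)$, where $\kappa=\sum_{\mathcal D}|\mathcal D|e_{\mathcal D}$.

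*Orthogonalization.* Compute the $\tilde C_i$ in the reverse of a linear extension of $\mathcal P$. By triangularity of $L$, the $\tilde C_s$ with $s\sqsupset i$ span the same space as the corresponding $C_s$. Their Gram matrix is a principal submatrix of $G_{{\downarrow}i,{\downarrow}i}$ and is already known. So projecting $C_i$ takes one sparse solve. Forming its right-hand side, $\tilde C_i$, the $i$-th block column of $L$ and the new blocks of $G$ takes $O(n^2)$ operations. Treat $B$ symmetrically.

*Column and row solves.* Computing $\bar F$ and applying (6) take $2n$ sparse solves. Computing $F$, evaluating (5) and forming $LYR$ take $O(n^3)$ operations. Together with orthogonalization, the cost so far is $O(n^3+n\kappa)$.

*The reduced system.* Fix a class $\mathcal D$ with $e_{\mathcal D}\geq1$. Its $4e_{\mathcal D}$ block columns $U^{kj}$ and $V^{il}$ each require a solve within $\mathcal D$. Their total cost is $O(|\mathcal D|e_{\mathcal D}^2)$.

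To apply the operator in (4), first form $\sum_{k\diamond j}U_i^{kj}W_{kj}$ for all $j\sqsubseteq i$ in $\mathcal D$, and then perform the outer sums. Each stage costs $O(|\mathcal D|e_{\mathcal D})$. The transposed stages and the right-hand side have the same cost. The system is square and has a unique solution, so Fact 2 solves it in $O(|\mathcal D|e_{\mathcal D}^2)$ operations.

Finally, $ne_{\mathcal D}\le n^2+e_{\mathcal D}^2$ gives $n\kappa\le n^3+\sum_{\mathcal D}|\mathcal D|e_{\mathcal D}^2$. $\square$

### D. Hardness for General Posets

When $e$ is of order $n^2$, Theorem 4 gives no gain over conjugate gradients. We now show that such posets can encode arbitrary linear systems with nearly $n^2$ nonzeros.

**Theorem 5.** *Let $M$ be a real matrix with $m\ge2$ nonzero entries, all in $[-1,1]$, and with no zero row or column. Suppose $Mx=b$ has a solution $x^\star$. Given $M$, $b$ and $\varepsilon\in(0,1)$, one can construct in $m^{1+o(1)}$ operations an instance of Problem 1 with the following properties.*

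1) *The poset has $n\le\sqrt m\,\exp(O(\sqrt{\log m}))$ elements, and no chain of more than four elements.*
2) *The blocks of $X$ are scalars, and those of $A,B,C$ are at most $2\times2$.*
3) *For any feasible $X$ whose cost is within $\varepsilon^2$ of the minimum, prescribed entries of $X$ form a vector $x$ with*
$$\|Mx-b\|_\infty\le\varepsilon\,m^{O(1)}\,(1+\|x^\star\|_\infty).$$

Since $e\le n^2=m^{1+o(1)}$ for these instances, we obtain the following.

**Corollary 1.** *Suppose Problem 1 with blocks of size at most two can be solved on all posets in $O(n^\theta)$ operations, where $\theta\ge2$. Then the systems of Theorem 5 can be solved to the stated accuracy in $m^{\theta/2+o(1)}$ operations, for every $\varepsilon$. Likewise, a bound $O(n^3+e^{2-\eta})$ with $0<\eta\le1/2$ would give $m^{2-\eta+o(1)}$ operations.*

Conjugate gradients solves these systems in $O(m^2)$ operations. We know of no smaller exponent for general sparse systems without a polynomial dependence on conditioning or accuracy. Corollary 1 is a conditional barrier of this kind, not an unconditional lower bound.

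The proof passes through an intermediate problem.

**Definition 3.** *An* array system *of size $(q,k)$ has $k$ unknown $q\times q$ matrices $Y_\ell$, each with a prescribed support, and $k$ instructions. Instruction $a$ requires that*

$$\sum_{\ell=1}^k\hat C_{a\ell}\,Y_\ell\,\hat B_{\ell a}=\hat A_a$$

*hold at each position of a prescribed set $\Omega_a$. All matrices are $q\times q$. The entries of $\hat C_{a\ell}$ and $\hat B_{\ell a}$ lie in $[-1,1]$, and $\hat A_a$ vanishes outside $\Omega_a$. We call the individual scalar requirements the* equations *of the system.*

Unequal numbers of arrays and instructions are handled by padding with empty supports or empty sets $\Omega_a$.

**Lemma 2.** *Given an array system of size $(q,k)$ and $\varepsilon\in(0,1)$, one can construct in $O(n^2)$ operations an instance of Problem 1 on a four-level poset with $n=6kq$ elements, with block sizes as in Theorem 5, such that the following holds. If the array system has a solution with entries at most $\mu$ in absolute value, then every feasible $X$ within $\varepsilon^2$ of the minimum cost contains arrays that have the prescribed supports and satisfy each equation to within $\varepsilon\,n^{O(1)}(1+\mu)$.*

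*Proof:* Form the $kq\times kq$ matrices $\hat C=[\hat C_{a\ell}]$, $\hat B=[\hat B_{\ell a}]$ and $\hat A=\mathrm{diag}(\hat A_1,\dots,\hat A_k)$. Put

$$C'=\begin{bmatrix}\hat C&I\end{bmatrix},\qquad B'=\begin{bmatrix}\hat B\\ I\end{bmatrix},\qquad Z=\mathrm{diag}(Y_1,\dots,Y_k,K).$$

Here $K$ is a $kq\times kq$ slack matrix. It is required to vanish at the positions $\Omega_a$ of its $a$-th diagonal block, for each $a$, and is otherwise free. Then

$$C'ZB'=\hat C\,\mathrm{diag}(Y_1,\dots,Y_k)\,\hat B+K.$$

So the error in each equation is an entry of $C'ZB'-\hat A$, and all other entries can be cancelled by the choice of $K$. Let $\mathcal Z$ be the set of positions at which $Z$ may be nonzero.

Take four antichains $\mathcal L_1,\dots,\mathcal L_4$ of sizes $kq,2kq,2kq,kq$. Make every element of $\mathcal L_1$ an ancestor of all elements of the other levels. Make every element of $\mathcal L_4$ a descendant of all elements of the other levels. For $j\in\mathcal L_2$ and $i\in\mathcal L_3$, set $j\sqsubset i$ exactly when $(i,j)\in\mathcal Z$. This is a partial order. For scalar $X\in\mathcal I(\mathcal P)$, the submatrix $Z=X_{\mathcal L_3,\mathcal L_2}$ ranges over the matrices supported on $\mathcal Z$.

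Let $C$ have one row at each element, these rows forming $\varepsilon I$. Give it one extra row at each element of $\mathcal L_4$. The extra rows contain $C'$ in the columns $\mathcal L_3$ and zeros elsewhere. Symmetrically, let $B$ consist of $\varepsilon I$ and one extra column at each element of $\mathcal L_1$, with $B'$ in the rows $\mathcal L_2$. Let $A$ equal $\hat A$ in the extra rows and columns, and zero elsewhere.

These matrices lie in $\mathcal I(\mathcal P)$ and satisfy the rank assumptions. The cost is

$$\|\hat A-C'ZB'\|^2+\varepsilon^2\|C'X_{\mathcal L_3,\mathcal P}\|^2+\varepsilon^2\|X_{\mathcal P,\mathcal L_2}B'\|^2+\varepsilon^4\|X\|^2. \tag{9}$$

Take the assumed solution of the array system, choose $K$ to make the first term zero, and set the rest of $X$ to zero. All entries of this $X$ are at most $n^2\mu$ in absolute value, so its cost is at most $\varepsilon^2n^{O(1)}\mu^2$. For any $X$ within $\varepsilon^2$ of the minimum, the first term of (9) is therefore at most $\varepsilon^2n^{O(1)}(1+\mu)^2$. $\square$

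To write $Mx=b$ as a small array system, we use two classical constructions.

**Fact 3** (Behrend [15])**.** *There is a set $\mathcal B\subseteq\{1,\dots,p\}$ with $|\mathcal B|\ge p\exp(-O(\sqrt{\log p}))$ in which $h'+h''=2h$ implies $h'=h''=h$. It can be constructed in $p^{1+o(1)}$ steps.*

**Fact 4** (Beneš [16])**.** *Every permutation of $\{0,1\}^\nu$ is a product of at most $2\nu-1$ stages. Each stage is a permutation with an associated coordinate, such that every point is either fixed or has that coordinate flipped. The stages can be found in $2^\nu\nu^{O(1)}$ steps.*

Fact 3 allows one matrix product to perform nearly $q^2$ independent scalar multiplications. This use of progression-free sets goes back to Ruzsa and Szemerédi [17] and to Coppersmith and Winograd [18]. Fact 4 moves the operands into place.

*Proof of Theorem 5:* Choose a power of two $p\le\sqrt m\exp(O(\sqrt{\log m}))$ with $p|\mathcal B|\ge m$, and put $q=4p$. Index the rows and columns of each array by $0,\dots,q-1$.

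*Routing.* Let $Y$ be an array and let $\pi$ be an injection from a set of positions into the set of all positions. Extend $\pi$ to a permutation, write positions in binary, and apply Fact 4.

For each stage, introduce a new array with full support and two instructions. The first equates the new array with the previous one at the fixed positions. The second equates it, at the other positions, with the previous array after the relevant bit is flipped. Flipping a bit is left or right multiplication by a permutation matrix, so this is a valid instruction.

The last array $Y'$ satisfies $Y'_{\pi(z)}=Y_z$, and we call it a *routed copy* of $Y$. It uses $O(\log q)$ arrays and instructions. If each equation holds to within $\gamma$, then $|Y'_{\pi(z)}-Y_z|=O(\gamma\log q)$.

*Multiplication.* Index the nonzero entries of $M$ by $f$, and let $w_f$ be their values. Assign to them distinct pairs $(g_f,h_f)\in\{1,\dots,p\}\times\mathcal B$, and define the positions

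$$\mathrm{in}(f)=(g_f+h_f,\ g_f+2h_f),\qquad \mathrm{out}(f)=(g_f,\ g_f+2h_f).$$

Both maps are injective. Let $\Theta$ be the $q\times q$ matrix with entry $w_f$ at $(g_f,g_f+h_f)$ for each $f$, and zeros elsewhere. If $P$ is supported on the positions $\mathrm{in}(f)$, then

$$(\Theta P)_{\mathrm{out}(f)}=w_f\,P_{\mathrm{in}(f)}. \tag{10}$$

Indeed, a nonzero term on the left has the form $w_{f'}P_{\mathrm{in}(f'')}$, where

$$g_{f'}=g_f,\qquad g_{f'}+h_{f'}=g_{f''}+h_{f''},\qquad g_{f''}+2h_{f''}=g_f+2h_f.$$

These equalities give $h_{f'}+h_{f''}=2h_f$. By Fact 3 the three $h$'s coincide, and hence $f'=f''=f$.

*The array system.* Take an array $P$ supported on the positions $\mathrm{in}(f)$ and an array $Q$ supported on the positions $\mathrm{out}(f)$. Let $P'$ be a routed copy of $P$ that moves the entry for each nonzero of $M$ to the position for the next nonzero in the same column. Let $Q'$ be a routed copy of $Q$ that does the same along the rows of $M$. Add four instructions:

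1) $P-P'=0$ at $\mathrm{in}(f)$, for each $f$ that is not first in its column;
2) $Q-\Theta P=0$ at $\mathrm{out}(f)$, for each $f$ that is first in its row;
3) $Q-Q'-\Theta P=0$ at $\mathrm{out}(f)$, for every other $f$;
4) $Q=b_r$ at $\mathrm{out}(f)$, when $f$ is last in row $r$.

Define $x_c=P_{\mathrm{in}(f)}$, where $f$ is the first nonzero in column $c$. Instruction 1 copies $x_c$ to all the nonzeros of that column. By (10), instructions 2 and 3 make $Q$ hold the running sums of each row of $Mx$. Instruction 4 equates the totals with $b$.

Consequently, $x^\star$ yields a solution of the array system with entries at most $\mu=m\|x^\star\|_\infty$ in absolute value.

Conversely, suppose each equation holds to within $\gamma$. Following a column shows that each $P_{\mathrm{in}(f)}$ is within $O(\gamma m\log q)$ of the corresponding $x_c$. Summing along a row, and using $|w_f|\le1$, gives

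$$\|Mx-b\|_\infty=O(\gamma m^2\log q).$$

The system has size $(q,O(\log q))$. Lemma 2 now yields an instance with $n=O(q\log q)$ and $\gamma=\varepsilon m^{O(1)}(1+\|x^\star\|_\infty)$. The whole construction takes $q^{2+o(1)}=m^{1+o(1)}$ operations. $\square$

## V. Conclusion

Under the rank assumptions of Problem 1, the elimination theorem of [1] extends to all finite posets once parallel intervals are taken into account. Its original form characterizes multitrees. The part of (P1) that does not separate into row and column solves has two block unknowns per diamond pair, which gives an $O(n^3+ne^2)$ algorithm for blocks of bounded size. Four-level posets can already encode general linear systems with $n^{2-o(1)}$ nonzeros, to any prescribed accuracy.

The upper bound and the conditional barrier do not meet. When $e$ is of order $n^2$, the barrier is $n^{4-o(1)}$. Theorem 4 then gives $O(n^5)$, and conjugate gradients with fast matrix multiplication gives $n^{2+\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. Closing this gap remains open. Our operation counts also rely on the finite termination of conjugate gradients, and we have not analyzed the algorithm in floating point.
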